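\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\sgc}{\mathsf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal rates from two games per player\\ for Bradley-Terry models with ties in random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n+1$ players with independent hidden strengths, each of whom plays at most two games, in the Bradley-Terry model with ties and home advantage. Existing bounds for this experiment control only the law of the observed games. We determine the minimax rate for the distribution of the strengths itself. For distributions with a positive density on an unknown bounded interval, the rate in Wasserstein distance is exactly $1/\log n$. No schedule with up to $\log n$ games per player, even an adaptive one, does better. The law of a complete championship of any given size is learned much faster, at a polynomial rate. Posterior distributions attain both rates without smoothness or entropy conditions, and without knowledge of the tie and home advantage parameters. These results follow from a H\"older stability inequality for the underlying nonlinear inverse problem, which is proved by total positivity and logarithmic potential theory.
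\end{abstract}

\section{Introduction}
In a paired comparison model, the result of a game is drawn from a distribution that depends on the hidden strengths of the two opponents. The reference example is due to Zermelo \cite{Z} and to Bradley and Terry \cite{BT}. Sports such as soccer call for its extension with ties and home advantage \cite{RK,CD}. A player of strength $v$ who receives a player of strength $w$ wins, loses or draws with respective probabilities
\begin{equation}\label{eq:K}
\begin{gathered}
\K(1,v,w)=\frac{\alpha\rme^v}{\alpha\rme^v+\theta\rme^w}\,,\qquad
\K(-1,v,w)=\frac{\rme^w}{\theta\alpha\rme^v+\rme^w}\,,\\
\K(0,v,w)=(\theta^2-1)\,\K(1,v,w)\,\K(-1,v,w)\,,
\end{gathered}
\end{equation}
where $\alpha>0$ and $\theta>1$. Individual strengths can be estimated when every player plays many games \cite{SY}. In random environment, the strengths are independent with a common distribution $\pi$, and this distribution governs the outcome of a championship \cite{CDL}.

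Diel, Le Corff and Lerasle \cite{DLL} proposed to learn $\pi$ by maximum likelihood from a bounded number of games per player. Le Corff, Lerasle and Vernet \cite{LLV} developed the Bayesian counterpart for a chain in which player $i$ meets player $i+1$, $1\le i\le n$. Both papers bound a Kullback-Leibler risk between the laws of the observed games. Such a bound does not tell how far the estimate is from $\pi$. Nor does it justify a forecast of a full season, in which each strength enters many games instead of two. The simulations of \cite[Section~4.2]{LLV}, run with the model \eqref{eq:K}, suggest that the chain is informative on both counts. The need for an inequality bounding a distance between strength distributions by the risk is noted in \cite{DLL}.

This paper proves such an inequality for the model \eqref{eq:K}. Theorem~\ref{th:stab} shows that if two parameters give probabilities within $\varepsilon$ to every sequence of results, then the integrals of any bounded analytic function under the two centered strength distributions are within $C\varepsilon^\kappa$. There are two statistical consequences. First, the minimax rate for $\pi$ in Wasserstein distance is $1/\log n$, and the lower bound persists if every player plays $\log n$ games chosen adaptively (Theorem~\ref{th:minimax}). Second, the law of any championship of fixed size is estimated at a polynomial rate, with an exponent that does not depend on the championship. Posterior distributions achieve both rates (Theorem~\ref{th:post}).

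Polynomial rates for $\pi$ are obtained in \cite{JMS} by smoothing estimates of the individual strengths, which requires a growing number of games per player. Another point of comparison is the binomial mixture model, in which each individual is tested separately $\Delta$ times. There the optimal Wasserstein error is of order $1/\Delta$, however large the population \cite{TKV}. Two games against members of the same population thus give the accuracy of $\log n$ separate trials.

The probability of a sequence of results is a matrix element of a product of two compact operators with Cauchy kernels. Their singular values decay geometrically. Separating $k$ modes by the powers of a single operator is then a Vandermonde problem, which amplifies errors exponentially in $k^2$. The optimal rate requires an amplification $\rme^{O(k)}$. The main new step, Lemma~\ref{lem:descent}, shows that one of the two operators, applied twice, always removes a fixed \emph{proportion} of the sign changes of a highly oscillating function. A function with $k$ sign changes is therefore detected by products of length $O(\log k)$, and the logarithms of the successive losses form a geometric series.

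Several classical ideas are used along the way: the oscillation theory of Kellogg, Gantmacher and Krein \cite{GK}, the remainder formula for rational interpolants and the zero asymptotics of orthogonal polynomials with varying weights \cite{StT,SaT}, and the duality between observation and control. The moment formula \eqref{eq:moments} is a non self-adjoint version of the involution of Pushnitski and Treil \cite{PT}. The testing argument is standard \cite{GV}, as is the use of matching moments for lower bounds \cite{TKV}.

Section~\ref{sec:setting} gives the model and the notation. Section~\ref{sec:main} states the results and provides examples of priors. The theorems are proved in Appendix~\ref{app:main} from two propositions, which are established in Appendices~\ref{app:res} and~\ref{app:obs}.

\section{Setting}\label{sec:setting}
Let $(V_i)_{i\ge1}$ be independent with distribution $\pi$ on $\mathbb R$. Given these variables, the results $X_i\in\{-1,0,1\}$ are independent with distributions $\K(\cdot,V_i,V_{i+1})$. Only $X_{1:n}=(X_1,\dots,X_n)$ is observed. The parameter is $\vartheta=(\alpha,\theta,\pi)$ and the corresponding law is $\bP_\vartheta$. Translating $\pi$ does not change the law of the results, so $\pi$ is taken centered.

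Fix $L\ge2$ and a measurable function $\omega:[0,1]\to(0,\infty)$ with $\bar\omega=\int_0^1\omega<1$. For a compact interval $J$, let $\omega_J$ be the image of $\omega(t)\rmd t$ under the increasing affine map from $[0,1]$ onto $J$. Lebesgue measure is written $|\cdot|$.
\begin{itemize}
\item[\textbf{H1}] $\alpha\in[1/L,L]$, $\theta\in[1+1/L,L]$, and $\pi$ is centered and supported in $[-L,L]$.
\item[\textbf{H2}] There is a compact interval $J$ with $|J|\ge1/L$, $\pi(J)=1$ and $\pi\ge\omega_J$.
\end{itemize}
All parameters below satisfy H1, so that $\K\ge\nu$ on $[-L,L]^2$ for some $\nu=\nu(L)>0$. The set of those which also satisfy H2 is denoted by $\Theta$. Any centered distribution with an almost everywhere positive density on a bounded interval satisfies H2 for some $(L,\omega)$. The interval is unknown, and an arbitrary singular part on it is allowed.

Two laws of the results are compared through
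\[
d(\vartheta,\vartheta')=\sup_{k\ge1}\,\max_{x_{1:k}}\big|\bP_\vartheta(X_{1:k}=x_{1:k})-\bP_{\vartheta'}(X_{1:k}=x_{1:k})\big|\,.
\]
Let $W_1$ be the Wasserstein distance of order one. Let $\|\pi-\pi'\|_{\rm an}$ be the supremum of $|\int F\rmd(\pi-\pi')|$ over the holomorphic functions $F$ bounded by $1$ on the strip $\{|\operatorname{Im}v|<1\}$, and put
\[
\D(\vartheta,\vartheta')=|\alpha-\alpha'|+|\theta-\theta'|+\|\pi-\pi'\|_{\rm an}\,.
\]
An \emph{$(N,\Delta)$-tournament} involves $N$ players with independent strengths drawn from $\pi$, none of whom plays more than $\Delta$ games. Each game follows \eqref{eq:K}. It is selected by a known rule, which may use earlier results and independent randomization. The law of the complete record is $\bQ_\vartheta$. A soccer season with $20$ teams is a $(20,38)$-tournament.

\paragraph{Transfer operators.}
Let $\varrho$ be the law of $\rme^{V_1}$, $a=\theta/\alpha$ and $b=1/(\theta\alpha)$, so that $a/b=\theta^2$. On the real space $\mathrm L^2(\varrho)$, with norm $\|\cdot\|$, define for $c\in\{a,b\}$
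\[
T_cg(x)=\int\frac{x}{x+cy}\,g(y)\varrho(\rmd y)\,,\qquad Mg(x)=xg(x)\,,\qquad Eg=\ip{\one}{g}\one\,,
\]
where $\one$ is the constant function. We abbreviate $T=T_a$. Note that $|T_cg|\le\|g\|$ and
\begin{equation}\label{eq:disp}
E-T_c=c\,M^{-1}T_cM\,.
\end{equation}
With $K_{\{1\}}=T_a$, $K_{\{0,1\}}=T_b$, $K_{\{-1,0\}}=E-T_a$ and $K_{\{-1\}}=E-T_b$,
\begin{equation}\label{eq:prob}
\bP_\vartheta(X_1\in A_1,\dots,X_k\in A_k)=\ip{\one}{K_{A_1}\cdots K_{A_k}\one}\,.
\end{equation}

Fix $B\ge2$ and a nondecreasing function $\chi:(0,\infty)\to(0,1]$. A \emph{system} is a triple $(a,b,\varrho)$ with $a,b\in[1/B,B]$, $a/b\ge1+1/B$ and $\varrho$ a probability measure on $[1/B,B]$. It is \emph{regular} if the support of $\varrho$ is an interval $I$ with $|I|\ge1/B$, and $\varrho(A)\ge\chi(|A|)$ for all Borel sets $A\subset I$ with $|A|>0$. For suitable $(B,\chi)$ depending on $(L,\omega)$, H1 yields a system and H2 makes it regular.

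The constants $C\geq1$, $\kappa>0$ and $\rho\in(0,1)$ depend only on $(L,\omega)$, or on $(B,\chi)$ in statements about systems. In the proofs they may change from line to line.

\section{Stability and optimal rates}\label{sec:main}
\subsection{Main results}
The stability theorem rests on two propositions. A \emph{word} $u$ is a formal product of $|u|\ge0$ factors taken in $\{T_a,T_b\}$, which can be evaluated in any system. For a finite combination of words $q=\sum_uq_uu$, put $\|q\|_B=\sum_uB^{|u|}|q_u|$. In a regular system, a \emph{weight} is a $B$-Lipschitz function $h:I\to[1/B,B]$, and
\[
[g]_h=\sup_u B^{-|u|}\,|\ip{h}{ug}|\,.
\]

\begin{proposition}\label{prop:obs}
There are $m\ge1$ and $C$, depending only on $(B,\chi)$, such that the following holds for every regular system, every weight $h$, every $g\in\mathrm L^2(\varrho)$ and every $\Lambda\ge1$.
\begin{itemize}
\item[(i)] $\|T^mg\|\le C\big(\Lambda[g]_h+\Lambda^{-3}\|g\|\big)$.
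\item[(ii)] Some combination of words $q$ satisfies $\|q\|_B\le C\Lambda\|g\|$ and $\|T^mg-qh\|\le C\Lambda^{-3}\|g\|$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:obs}.
\end{proof}

The second proposition reduces the recovery of $\varrho$ to that of one scalar function,
\[
\Psi(s)=\ip{\one}{(1+sT)^{-1}M\one}\,,\qquad s\ge0\,.
\]

\begin{proposition}\label{prop:res}
In every system, the nonzero eigenvalues of $T_a$ and $T_b$ are real and positive, and for $s\ge0$,
\[
\|(1+sT)^{-1}\|\le C(1+s)^C\,,\qquad 0\le\Psi(s)\le C(1+s)^{-1/2}\,.
\]
For two systems with the same value of $a$ and all $k\ge1$,
\[
\Big|\int x^k\,\rmd(\varrho-\varrho')\Big|\le C^k\,\sup_{s\ge0}|\Psi(s)-\Psi'(s)|^{1/10}\,,
\]
where primes refer to the second system.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:res}.
\end{proof}

\begin{theorem}[H\"older stability]\label{th:stab}
There are $C$ and $\kappa>0$, depending only on $(L,\omega)$, such that for all $\vartheta,\vartheta'\in\Theta$,
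\[
\D(\vartheta,\vartheta')\le C\,d(\vartheta,\vartheta')^{\kappa}\,.
\]
If $\alpha=\alpha'=1$, the second parameter need not satisfy H2.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pstab}.
\end{proof}

The distance $\D$ controls both estimation and prediction.

\begin{lemma}\label{lem:D}
Under H1, $W_1(\pi,\pi')\le C/\log(\rme+1/\D(\vartheta,\vartheta'))$. Moreover, for every $(N,\Delta)$-tournament,
\[
\|\bQ_\vartheta-\bQ_{\vartheta'}\|_{\rm tv}\le CN2^\Delta\,\D(\vartheta,\vartheta')\,.
\]
\end{lemma}
\begin{proof}
Let $f$ be $1$-Lipschitz on $[-L,L]$ with $f(0)=0$, and extend it by reflection to a $4L$-periodic function. By Jackson's theorem, $f$ is uniformly within $C/k$ of a trigonometric polynomial of degree $k$, which is bounded by $C^k$ on the strip. Hence $W_1\le C/k+C^k\D$. Taking for $k$ a small multiple of $\log(1/\D)$ proves the first claim.

Adding $\mathrm iy$, $|y|<1$, to one of the strengths in \eqref{eq:K} preserves the moduli of the numerators and multiplies those of the denominators by at least $\cos(1/2)$. So $|\K|$ is at most doubled. The conditional probability of an event given all the strengths is therefore, in each strength, holomorphic and bounded by $2^\Delta$ on the strip. Replacing $\pi$ by $\pi'$ for one player at a time costs at most $N2^\Delta\|\pi-\pi'\|_{\rm an}$. Coupling the games one by one shows that the change of $(\alpha,\theta)$ costs at most $CN\Delta(|\alpha-\alpha'|+|\theta-\theta'|)$.
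\end{proof}

Let $\vartheta_\star=(\alpha_\star,\theta_\star,\pi_\star)\in\Theta$ be the true parameter. Let $\mu$ be a prior, possibly depending on $n$, and let
\[
\mathsf S_\star(\delta)=\{\vartheta:\ |\alpha-\alpha_\star|+|\theta-\theta_\star|+W_1(\pi,\pi_\star)\le\delta\}\,.
\]
\begin{itemize}
\item[\textbf{H3}] Either $\mu(\Theta)=1$, or $\alpha=\alpha_\star=1$ $\mu$-almost surely. In addition, there is $\tau\in(0,1)$ such that $\mu(\mathsf S_\star(n^{-\tau}))\ge\exp(-n^{1-\tau})$ for all large $n$.
\end{itemize}

\begin{theorem}[Posterior concentration]\label{th:post}
Assume that H3 holds, and let $\kappa$ be the exponent of Theorem~\ref{th:stab}. For all large $n$,
\[
\E_{\vartheta_\star}\Big[\mu\Big(W_1(\pi,\pi_\star)>\frac{C}{\log n}\ \text{ or }\ \D(\vartheta,\vartheta_\star)>Cn^{-\kappa\tau/3}\ \Big|\ X_{1:n}\Big)\Big]\le\exp(-n^{1-\tau})\,,
\]
where $C$ depends only on $(L,\omega,\tau)$. For every $(N,\Delta)$-tournament, the predictive distribution satisfies
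\[
\E_{\vartheta_\star}\Big\|\int\bQ_\vartheta\,\mu(\rmd\vartheta|X_{1:n})-\bQ_{\vartheta_\star}\Big\|_{\rm tv}\le CN2^\Delta n^{-\kappa\tau/3}\,.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:ppost}.
\end{proof}

\begin{theorem}[Minimax rate]\label{th:minimax}
For all $n\ge2$, with the infimum taken over estimators based on $X_{1:n}$,
\[
\frac1{C\log n}\le\inf_{\hat\pi}\sup_{\vartheta\in\Theta}\E_\vartheta\big[W_1(\hat\pi,\pi)\big]\le\frac C{\log n}\,.
\]
If the record of any $(n+1,\Delta)$-tournament is observed instead, the minimax risk is at least $1/(C(\log n+\Delta))$, even when $\alpha$ and $\theta$ are known.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pminimax}.
\end{proof}

Theorem~\ref{th:stab} can also be expressed with the risk used in \cite{LLV}. For known $(\alpha,\theta)$, this risk $R_{\pi_\star}(\pi)$ is the limit of $\mathrm{KL}_n/n$, where $\mathrm{KL}_n$ is the Kullback-Leibler divergence between the laws of $X_{1:n}$ under $\pi_\star$ and $\pi$.

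\begin{corollary}\label{cor:risk}
If $(\alpha,\theta,\pi_\star)$ and $(\alpha,\theta,\pi)$ satisfy the assumptions of Theorem~\ref{th:stab}, then
\[
\|\pi-\pi_\star\|_{\rm an}\le CR_{\pi_\star}(\pi)^{\kappa/3}\,,\qquad W_1(\pi,\pi_\star)\le \frac{C}{\log(\rme+1/R_{\pi_\star}(\pi))}\,.
\]
\end{corollary}
\begin{proof}
Write $R=R_{\pi_\star}(\pi)$. Deleting every $(\ell+1)$th result leaves independent blocks of length $\ell$, so $\mathrm{KL}_\ell\le(\ell+1)R$. Sequences longer than $\ell$ have probability at most $(1-\nu)^\ell$. By Pinsker's inequality, $d\le\sqrt{\ell R}+(1-\nu)^\ell$ for all $\ell\geq1$. Hence $d\le CR^{1/3}$, and Theorem~\ref{th:stab} and Lemma~\ref{lem:D} apply.
\end{proof}

Thus any estimator with values in $\Theta$ whose risk is polynomially small is rate optimal in Wasserstein distance, whether the bound on its risk is a slow or a fast one.

The results have two limitations. The exponent $\kappa$ comes from compactness arguments and is not explicit, so the best exponent for prediction is not determined here. The strengths are also assumed bounded, which excludes the Gaussian mixture prior used in the simulations of \cite{LLV}.

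\subsection{Examples of prior distributions}
\paragraph{Dirichlet processes.}
Let $\alpha$, $\theta$ and $\ell$ be independent and uniform on $[1/L,L]$, $[1+1/L,L]$ and $[1/L,L]$ respectively. Let $G$ be an independent Dirichlet process whose base measure is Lebesgue measure on $[0,1]$. Define $\pi$ by dilating $\omega(t)\rmd t+(1-\bar\omega)G$ by $\ell$ and centering.

\begin{corollary}
This prior satisfies H3 with any $\tau<1/2$, for every $\vartheta_\star\in\Theta$ such that the support of $\pi_\star$ has length at most $L$.
\end{corollary}
\begin{proof}
The prior is carried by $\Theta$, and $\pi_\star$ corresponds to some pair $(\ell_\star,G_\star)$. Divide $[0,1]$ into $k\geq2$ equal cells. The vector of their $G$-masses has a density at least $\Gamma(1/k)^{-k}\ge k^{-k}$ on the simplex. An $\ell^1$-ball of radius $1/k$ centered in the simplex contains a copy of the simplex scaled by $1/(2k)$. So $W_1(G,G_\star)\le2/k$ with probability at least $\rme^{-Ck\log k}$, and $\mu(\mathsf S_\star(C/k))\ge\rme^{-Ck\log k}$. Take $k$ of order $n^\tau$.
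\end{proof}

\paragraph{Games on neutral ground.}
If $\alpha=1$ is known, the component $\omega$ can be dropped from this construction. In that case H3 holds for any prior satisfying H1 and the prior mass condition of \cite[Assumption~H2]{LLV} at a polynomially decreasing radius, because $W_1$ is bounded by a multiple of the total variation distance. That condition is verified for mixtures of Beta distributions in \cite[Section~3.2]{LLV}, and centering at most doubles $W_1$.

\appendix

\section{Proofs of the theorems}\label{app:main}
\subsection{Proof of Theorem~\ref{th:stab}}\label{sec:pstab}
Primes refer to $\vartheta'$. Let $\varepsilon>d(\vartheta,\vartheta')$. Since $\D$ is bounded, we may assume that $\varepsilon$ is small. By \eqref{eq:prob}, the values of $\ip{\one}{K_{A_1}\cdots K_{A_k}\one}$ in the two systems differ by at most $2^k\varepsilon$. We use repeatedly that
\begin{equation}\label{eq:opt}
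\inf_{i\ge1}\,(\rho^i+C^i\varepsilon)\le C\varepsilon^\kappa\,.
\end{equation}

\paragraph{Step 1: the parameters $\alpha$ and $\theta$.}
The kernel of $T_c$ takes values in $[\nu,1]$. By the Perron-Frobenius theorem for such kernels \cite{Bi}, there are $\lambda_c\in[\nu,1]$ and positive eigenfunctions $r_c$ of $T_c$ and $l_c$ of $T_c^*$ such that $\ip{\one}{r_c}=\ip{l_c}{r_c}=1$ and
\begin{equation}\label{eq:perron}
\|\lambda_c^{-i}T_c^ig-\ip{l_c}{g}r_c\|\le C\rho^i\|g\|\,.
\end{equation}
The eigenvalue equations show that $r_c$ and $l_c$ take values in $[\nu,1/\nu]$ and are $C$-Lipschitz. By \eqref{eq:disp} and \eqref{eq:perron},
\[
\frac{\ip{\one}{T_c^{i+1}\one}}{\ip{\one}{T_c^i\one}}=\lambda_c+O(\rho^i)\,,\qquad
\frac{\ip{\one}{(E-T_c)^{i+1}\one}}{\ip{\one}{(E-T_c)^i\one}}=c\lambda_c+O(\rho^i)\,.
\]
The denominators are at least $\nu^i$. So \eqref{eq:opt} shows that $\lambda_c$ and $c\lambda_c$, hence $a$, $b$, $\alpha$ and $\theta$, agree in the two systems up to $C\varepsilon^\kappa$.

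Replacing $(\alpha',\theta')$ by $(\alpha,\theta)$ changes the probability of a sequence of length $k$ by at most $Ck(1-\nu)^{k-1}\varepsilon^\kappa\le C\varepsilon^\kappa$. It is therefore enough to treat the case $(a',b')=(a,b)$. From now on $(\lambda,r,l)=(\lambda_a,r_a,l_a)$.

\paragraph{Step 2: quantities determined by the results.}
Multiply the variables $\rme^{V_i}$ by $t=\ip{\one}{M^{-1}r}$ in the first system, and by the corresponding $t'$ in the second. The laws of the results are unchanged, and now $\ip{\one}{M^{-1}r}=1$ in both systems. Adjust $(B,\chi)$ so that regularity is preserved, $B\ge2/b$, and $l$ and $r$ are weights in each regular system. By \eqref{eq:perron}, for every word $u$,
\[
\ip{l}{u\one}=\lambda^{-i}\ip{\one}{T^iu\one}+O(\rho^i)\,,\qquad
\ip{l}{uM\one}=\lambda^{-i}\ip{\one}{M^{-1}T^iuM\one}+O(\rho^i)\,.
\]
By \eqref{eq:disp}, $M^{-1}T^iuM$ is a product of factors $c^{-1}(E-T_c)$. Using Step~1 and \eqref{eq:opt}, we obtain $\varepsilon_1=C\varepsilon^\kappa\le1$ such that
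\begin{equation}\label{eq:match}
\ip{\one}{u\one},\quad\ip{l}{u\one},\quad\ip{l}{uM\one}\qquad\text{agree in the two systems up to }B^{|u|}\varepsilon_1\,.
\end{equation}

More is true if $\alpha=1$. Then $ab=1$, so $T_a^*=E-T_b$ and $T_b^*=E-T_a$. Hence \eqref{eq:prob} also expresses the inner products of the vectors $M^{-1}uM\one$. By \eqref{eq:perron}, $r$ is within $C\rho^i$ of both $\lambda^{-i}T^i\one/\ip{l}{\one}$ and $\lambda^{-i}T^iM\one/\ip{l}{M\one}$. After enlarging $\varepsilon_1$, for all words $u,v$ and all $g_1,g_2\in\{M\one,r\}$,
\begin{equation}\label{eq:gram}
\ip{\one}{ur},\quad\ip{M^{-1}ug_1}{M^{-1}vg_2}\qquad\text{agree in the two systems up to }B^{|u|+|v|}\varepsilon_1\,.
\end{equation}

\paragraph{Step 3: the smoothed resolvent.}
Fix $s\ge0$ and write $\lesssim$ for an inequality up to a factor $C(1+s)^C$. Let $\Lambda=\varepsilon_1^{-1/4}$. Take $h=\one$ if both systems are regular and $h=r$ otherwise, with the same choice in the second system. Apply Proposition~\ref{prop:obs}(ii) to $(1+sT)^{-1}M\one$ in the first system. With Proposition~\ref{prop:res}, this gives a combination $q$ such that $\|q\|_B\lesssim\Lambda$ and
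\[
g=T^mM\one-(1+sT)qh\qquad\text{satisfies}\qquad\|g\|\lesssim\Lambda^{-3}\,.
\]
Define $g'$ by the same formula, with the same coefficients $q_u$, in the second system. Then $\|g'\|\lesssim\Lambda$.

If the second system is regular, \eqref{eq:match} gives $[g']_{l'}\lesssim[g]_l+\Lambda\varepsilon_1\lesssim\Lambda^{-3}$. Proposition~\ref{prop:obs}(i) then yields
\[
\|T'^mg'\|\lesssim\Lambda\cdot\Lambda^{-3}+\Lambda^{-3}\cdot\Lambda\lesssim\Lambda^{-2}\,.
\]
Otherwise $\alpha=1$, and \eqref{eq:gram} gives $\|M'^{-1}g'\|^2\lesssim\|M^{-1}g\|^2+\Lambda^2\varepsilon_1\lesssim\Lambda^{-2}$. In both cases $\|T'^mg'\|\lesssim\Lambda^{-1}$.

The identity
\[
\ip{\one}{T^{2m}(1+sT)^{-1}M\one}=\ip{\one}{T^mqh}+\ip{\one}{(1+sT)^{-1}T^mg}
\]
holds in each system. The two values of the first term on the right differ by $\lesssim\Lambda\varepsilon_1$, and the second term is $\lesssim\Lambda^{-1}$ in both systems. So the left-hand sides differ by $\lesssim\varepsilon_1^{1/4}$.

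\paragraph{Step 4: removing the smoothing.}
We have
\[
\Psi(s)=\sum_{j<2m}(-s)^j\ip{\one}{T^jM\one}+s^{2m}\ip{\one}{T^{2m}(1+sT)^{-1}M\one}\,.
\]
By Step~3, there are a constant $C_1$ and a polynomial $p$ of degree less than $2m$ such that
\[
|\Psi(s)-\Psi'(s)-p(s)|\le C(1+s)^{C_1}\varepsilon_1^{1/4}\qquad(s\ge0)\,.
\]
Put $s_0=\varepsilon_1^{-1/(4C_1+2)}$. The right-hand side is at most $Cs_0^{-1/2}$ on $[0,2s_0]$. By Proposition~\ref{prop:res}, $|\Psi-\Psi'|\le Cs_0^{-1/2}$ on $[s_0,\infty)$. Thus $|p|\le Cs_0^{-1/2}$ on $[s_0,2s_0]$, and therefore on $[0,2s_0]$, because the degree of $p$ is bounded. Hence $\sup|\Psi-\Psi'|\le Cs_0^{-1/2}$. By Proposition~\ref{prop:res}, the $k$th moments of $\varrho$ and $\varrho'$ differ by at most $C^k\varepsilon^\kappa$, for every $k\geq1$.

\paragraph{Step 5: conclusion.}
Let $\Phi$ be holomorphic and bounded by $C$ on a fixed complex neighborhood of $[1/B,B]$. By Bernstein's theorem, $\Phi$ is within $C\rho^k$ on $[1/B,B]$ of a polynomial of degree $k$, whose coefficients are then bounded by $C^k$. So $|\int\Phi\,\rmd(\varrho-\varrho')|\le C\varepsilon^\kappa$ by \eqref{eq:opt}.

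Since $\pi$ and $\pi'$ are centered, the choice $\Phi=\log$ gives $|\log(t'/t)|\le C\varepsilon^\kappa$. For $F$ as in the definition of $\|\cdot\|_{\rm an}$, the choice $\Phi(x)=F(\log(x/t))$ gives
\[
\Big|\int F\rmd\pi-\int F\big(v+\log(t'/t)\big)\pi'(\rmd v)\Big|\le C\varepsilon^\kappa\,.
\]
By Cauchy's inequality, $F$ is $1$-Lipschitz on $\mathbb R$. Hence $\|\pi-\pi'\|_{\rm an}\le C\varepsilon^\kappa$.\qed

\subsection{Proof of Theorem~\ref{th:post}}\label{sec:ppost}
Let $\ell=\lceil\nu^{-1}\log n\rceil$, so that sequences longer than $\ell$ have probability at most $1/n$. The sample contains $N_n=\lfloor(n+1)/(\ell+1)\rfloor$ independent blocks distributed as $X_{1:\ell}$. For $k\le\ell$, let $\hat P(x_{1:k})$ be the proportion of blocks that begin with $x_{1:k}$. For $k>\ell$, set $\hat P(x_{1:k})=0$. Define
\[
\hat d(\vartheta)=\sup_{k,\,x_{1:k}}\big|\hat P(x_{1:k})-\bP_\vartheta(X_{1:k}=x_{1:k})\big|\,.
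\]
The blocks with a given beginning form an interval for the lexicographic order. The Dvoretzky-Kiefer-Wolfowitz inequality \cite{Ma} therefore gives
\begin{equation}\label{eq:dkw}
\bP_\vartheta\big(\hat d(\vartheta)>t\big)\le2\rme^{-N_nt^2/2}\qquad(t\ge1/n)\,.
\end{equation}

Under H1, $\log\K$ is $C$-Lipschitz in $(v,w,\alpha,\theta)$. Whatever the laws on $[-L,L]$ of the other strengths, the function $f(v)=\bP(X_{1:n}=x_{1:n}|V_i=v)$ thus has a $C$-Lipschitz logarithm, so its Lipschitz constant on $[-L,L]$ is at most $C\min f$. Changing the laws of the strengths one at a time, and then $(\alpha,\theta)$, shows that the likelihood ratio of $\vartheta\in\mathsf S_\star(\delta)$ to $\vartheta_\star$ is at least $\rme^{-Cn\delta}$ for every sample. By H3, the integral of this ratio against $\mu$ is at least $\exp(-Cn^{1-\tau})$.

Take $t=n^{-\tau/3}$. If $\hat d(\vartheta_\star)\le t$ and $d(\vartheta,\vartheta_\star)>2t$, then $\hat d(\vartheta)>t$. By Bayes' formula, Fubini's theorem and \eqref{eq:dkw},
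\begin{align*}
\E_{\vartheta_\star}\big[\mu(d(\vartheta,\vartheta_\star)>2t\,|\,X_{1:n})\big]
&\le\bP_{\vartheta_\star}\big(\hat d(\vartheta_\star)>t\big)+\rme^{Cn^{1-\tau}}\int\bP_\vartheta\big(\hat d(\vartheta)>t\big)\mu(\rmd\vartheta)\\
&\le4\exp\Big(Cn^{1-\tau}-\frac{n^{1-2\tau/3}}{C\log n}\Big)\,.
\end{align*}
This is at most $\exp(-n^{1-\tau})$ for large $n$. Both claims now follow from Theorem~\ref{th:stab}, Lemma~\ref{lem:D} and the convexity of the total variation distance.\qed

\subsection{Proof of Theorem~\ref{th:minimax}}\label{sec:pminimax}
For the upper bound we may assume that $n$ is large. Let $\hat\vartheta$ minimize $\hat d$, up to $1/n$, over a countable $d$-dense subset of $\Theta$. Then $d(\hat\vartheta,\vartheta)\le2\hat d(\vartheta)+1/n$. By \eqref{eq:dkw}, this is at most $3n^{-1/3}$ with $\bP_\vartheta$-probability at least $1-C/n$. Theorem~\ref{th:stab} and Lemma~\ref{lem:D} give the upper bound.

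For the lower bound, fix $\alpha$ and $\theta$. Let $\mathsf a$ be the arcsine law on $[-1,1]$ and $\mathsf t_k$ the Chebyshev polynomial of degree $k\ge2$. The probability measures
\[
\omega_{[-1,1]}+(1-\bar\omega)(1\pm\mathsf t_k)\,\mathsf a
\]
have the same moments of order less than $k$. In particular the same translation centers both, and it produces distributions $\pi_\pm$ that satisfy H1 and H2.

Before translation, the distribution functions differ at $\cos\phi$ by a fixed nonzero multiple of $\sin(k\phi)/k$. Therefore $W_1(\pi_+,\pi_-)\ge1/(Ck)$. By Bernstein's theorem, $\|\pi_+-\pi_-\|_{\rm an}\le C\rho^k$. By Lemma~\ref{lem:D}, the two laws of the record are at total variation distance at most $C(n+1)2^\Delta\rho^k$. This is at most $1/2$ for some $k\le C(\log n+\Delta)$, and Le Cam's two-point inequality bounds the minimax risk from below by $W_1(\pi_+,\pi_-)/8$. The chain is the case $\Delta=2$.\qed

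\section{Resolvent and moments: proof of Proposition~\ref{prop:res}}\label{app:res}
\paragraph{The resolvent.}
Write $T(x,y)=x/(x+ay)$, and $T\binom{x_{1:k}}{y_{1:k}}$ for $\det(T(x_i,y_j))$. Cauchy's determinant formula shows that these minors are positive when both arguments are increasing, and that
\begin{equation}\label{eq:cauchy}
T\binom{x,\,x_{1:k}}{y,\,x_{1:k}}=T(x,y)\,T\binom{x_{1:k}}{x_{1:k}}\prod_{i=1}^k\frac{a(x-x_i)(y-x_i)}{(x+ax_i)(x_i+ay)}\,.
\end{equation}
Each factor of the product is bounded by $C$ in absolute value. If $x=y$, it lies between $0$ and $(x-x_i)^2/(x+x_i)^2\le\rho$. The Fredholm determinant of $1+sT$ is
\[
\mathcal F(s)=\sum_{k\ge0}\mathsf f_ks^k\,,\qquad\mathsf f_0=1\,,\quad\mathsf f_k=\frac1{k!}\int T\binom{x_{1:k}}{x_{1:k}}\rmd\varrho^{\otimes k}\,,
\]
and \eqref{eq:cauchy} gives $0\le\mathsf f_{k+1}\le\rho^k\mathsf f_k$. For $s\ge0$, Fredholm's formula reads $(1+sT)^{-1}=1-sN_s/\mathcal F(s)$, where $N_s$ has kernel
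\[
N_s(x,y)=\sum_{k\ge0}\frac{s^k}{k!}\int T\binom{x,\,x_{1:k}}{y,\,x_{1:k}}\rmd\varrho^{\otimes k}\,.
\]
By \eqref{eq:cauchy}, $|N_s(x,y)|\le\mathcal F(Cs)$. Beyond an index $k_1\le C\log(2+s)$, each term of the series $\mathcal F(Cs)$ is at most half the preceding one. So $\mathcal F(Cs)\le2C^{k_1}\mathcal F(s)$, which proves the resolvent bound.

These series also show that $\mathcal F$ and $\Psi$ depend continuously on $\varrho$ for the weak topology, locally uniformly on $\mathbb C$ and on $[0,\infty)$ respectively. If $\varrho$ has finite support, $T$ is a matrix all of whose minors are positive. The eigenvalues of such a matrix are positive and simple \cite[Chapter~II]{GK}. By approximation and Hurwitz's theorem, the zeros of $\mathcal F$ are negative for every $\varrho$. This proves the claim on the eigenvalues of $T_a$, and the same argument applies to $T_b$.

It is enough to prove the remaining claims for finitely supported measures. Indeed, the bound on $\Psi$ then passes to weak limits, and it makes the convergence of $\Psi$ uniform on $[0,\infty)$.

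\paragraph{A positive spectral measure.}
Let $\varrho$ have finite support. Let $\lambda_j\in(0,1]$ be the eigenvalues of $T$, with right and left eigenvectors normalized by $\ip{l_i}{r_j}=\delta_{ij}$. Put $\gamma_j=\ip{\one}{r_j}\ip{l_j}{M\one}$ and $\sigma=\sum_j\gamma_j\delta_{\lambda_j}$, so that
\[
\Psi(s)=\int\frac{\sigma(\rmd t)}{1+st}\,.
\]
By \eqref{eq:disp}, $MT+aTM=ME$. Hence
\begin{equation}\label{eq:M}
\ip{l_i}{Mr_j}=\frac{\ip{l_i}{M\one}\ip{\one}{r_j}}{a\lambda_i+\lambda_j}\,.
\end{equation}
Since $M$ is invertible, this matrix has no zero row or column, so $\gamma_j\ne0$. This holds for all $a>0$, and $\gamma_j$ is continuous in $a$ because the eigenvalues are simple. For $a=1$, the operator $M^{-1/2}TM^{1/2}$ is self-adjoint and $\sigma$ is its spectral measure at $M^{1/2}\one$. Therefore $\gamma_j>0$ for every $a$.

Expanding $\ip{\one}{M^k\one}$ by means of \eqref{eq:M} yields
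\begin{equation}\label{eq:moments}
\int x^k\rmd\varrho=\int\frac{\sigma(\rmd t_1)\cdots\sigma(\rmd t_k)}{(at_1+t_2)\cdots(at_{k-1}+t_k)}\,.
\end{equation}
The left-hand side is at most $B^k$. Restricting all the variables to $[t,2t]$ and letting $k\to\infty$ gives $\sigma([t,2t])\le2(1+a)Bt$. Summing over dyadic intervals, we obtain for all $z,\delta>0$
\begin{equation}\label{eq:schur}
\int_{(0,\delta]}t^{-1/2}\sigma(\rmd t)\le C\delta^{1/2}\,,\qquad\int\frac{t^{-1/4}}{z+t}\,\sigma(\rmd t)\le Cz^{-1/4}\,.
\end{equation}
The first inequality implies that $0\le\Psi(s)\le C(1+s)^{-1/2}$.

\paragraph{Stability of the moments.}
Let $\eta=\sup|\Psi-\Psi'|$. We may assume that $0<\eta\le1$, since $\eta=0$ forces $\sigma=\sigma'$. The case $k=1$ is given by $s=0$, so let $k\ge2$. For $z>0$, the function
\[
H(z)=\int\frac{(\sigma-\sigma')(\rmd t)}{z+t}=\frac{(\Psi-\Psi')(1/z)}{z}
\]
satisfies $|H|\le\eta/z$ and $|\partial_z^2H|\le C/z^3$. Taylor's formula with step $z\sqrt\eta$ gives $|\partial_zH|\le C\sqrt\eta/z^2$.

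Write the difference of the integrals \eqref{eq:moments} as a telescoping sum of $k$ terms. In the $i$th term, $t_i$ is integrated against $\sigma-\sigma'$, the earlier variables against $\sigma$ and the later ones against $\sigma'$. Let $\delta\in(0,1]$.

Consider first the region where a neighbor $t_j$, $j=i\pm1$, is at most $\delta$, and bound all the measures by $\sigma+\sigma'$. Start from $1\le t^{-1/4}$ and apply the second inequality of \eqref{eq:schur} repeatedly. Integrating out the variables on either side of $t_j$ leaves at most $C^kt_j^{-1/4}$. By the first inequality, this region contributes at most $C^k\delta^{1/2}$.

In the remaining region, the integral in $t_i$ is a bounded multiple of a value or of a divided difference of $H$ at points larger than $\delta/B$. It is therefore at most $C\sqrt\eta/\delta^2$. By \eqref{eq:moments}, the other variables contribute at most $B^k$. The total is at most $C^k(\delta^{1/2}+\sqrt\eta/\delta^2)$, and we take $\delta=\eta^{1/5}$.\qed

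\section{Decay of oscillations: proof of Proposition~\ref{prop:obs}}\label{app:obs}
All systems in this appendix are regular, and $\|\cdot\|_\infty$ is the supremum norm on $I$. Every sequence of regular systems has a subsequence along which $a$, $b$ and the endpoints of $I$ converge and $\varrho$ converges weakly. By the portmanteau theorem, the limit is regular, with $\chi(\cdot/2)$ in place of $\chi$.

\subsection{Sign changes}
Put $I_0=[B^{-2},B^2]$ and
\[
\hat g(z)=\int\frac{g(y)}{z+y}\,\varrho(\rmd y)\,,\qquad\text{so that}\qquad T_cg(x)=\frac xc\,\hat g\Big(\frac xc\Big)\quad(x>0)\,.
\]
A measure is determined by its Cauchy transform on an interval, so $T_c$ is injective. Let $\mathcal O$ be the set of nonzero functions that are real-analytic near $I$. For $g\in\mathcal O$, let $\sgc(g)$ be the number of its sign changes in the interior of $I$, and let $Q_g$ be the monic polynomial with a simple root at each of them. Then $Q_gg$ has constant sign on $I$.

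\begin{lemma}\label{lem:sign}
Let $g\in\mathcal O$, $k=\sgc(g)$ and $c,\tilde c\in\{a,b\}$.
\begin{itemize}
\item[(i)] If $\hat g$ vanishes at distinct points $z_1,\dots,z_j>0$, then $j\le k$ and
\begin{equation}\label{eq:orth}
\int\frac{p(y)g(y)}{\prod_i(y+z_i)}\,\varrho(\rmd y)=0\qquad\text{for all polynomials $p$ of degree less than $j$.}
\end{equation}
In particular $\sgc(T_cg)\le k$. If $y_1,\dots,y_j$ are distinct sign changes of $g$, then
\begin{equation}\label{eq:factor}
\hat g(z)=\hat g_1(z)\prod_{i=1}^j\frac{z-z_i}{z+y_i}\qquad\text{for some $g_1\in\mathcal O$ with $\sgc(g_1)=k-j$.}
\end{equation}
\item[(ii)] For $\delta>0$ there is $C_\delta$, depending only on $\delta$ and $B$, such that for every monic polynomial $S$, each of the inequalities
\[
|T_cg|\ge C_\delta^{-k-1}\|T_cg\|_\infty\,,\qquad|S|\ge C_\delta^{-\deg S}
\]
holds on $I$ outside a set of Lebesgue measure at most $\delta$.
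\item[(iii)] $\|T_{\tilde c}T_cg\|_\infty\ge C^{-k-1}\|T_cg\|_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Partial fractions give \eqref{eq:orth}. If $j>k$, the choice $p=Q_g$ yields a contradiction. Let $U(y)=\prod_i(y-y_i)/(y+z_i)$ and $g_1=Ug$, which has $k-j$ sign changes. The function $y\mapsto(U(y)-U(-z))/(z+y)$ has the form $p(y)/\prod_i(y+z_i)$ with $\deg p<j$. By \eqref{eq:orth}, $\hat g_1(z)=U(-z)\hat g(z)$, which is \eqref{eq:factor}.

(ii) Let $A\subset I_0$ be closed with $|A|\ge\delta$. We first prove that
\begin{equation}\label{eq:remez}
\int|Q_gg|\,\rmd\varrho+\max_{I_0}|\hat g|\le C_\delta^{k+1}\max_A|\hat g|\,.
\end{equation}
This is clear for $k=0$. For $k\ge1$, choose $t_0<\dots<t_k$ in $A$ with gaps at least $\delta/k$. Then
\begin{equation}\label{eq:nodes}
\sum_i\prod_{i'\ne i}|t_i-t_{i'}|^{-1}\le\frac{(2k/\delta)^k}{k!}\le(2\rme/\delta)^k\,.
\end{equation}
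The function $F(z)=Q_g(-z)\hat g(z)$ differs from $\int Q_g(y)g(y)(z+y)^{-1}\varrho(\rmd y)$ by a polynomial of degree less than $k$. Its divided difference at these nodes is therefore
\[
F[t_0,\dots,t_k]=(-1)^k\int\frac{Q_g(y)g(y)}{\prod_i(t_i+y)}\,\varrho(\rmd y)\,.
\]
The integrand has constant sign, and $C^{-k}\le|Q_g(-z)|\le C^k$ on $I_0$. So \eqref{eq:nodes} bounds the first term of \eqref{eq:remez}. Next, $F(z)$ is the sum of its Lagrange interpolant at the nodes, which is bounded by \eqref{eq:nodes}, and of $F[t_0,\dots,t_k,z]\prod_i(z-t_i)$. The latter is at most $C^{k+1}\int|Q_gg|\rmd\varrho$ in absolute value on $I_0$. This proves \eqref{eq:remez}.

A monic polynomial $S$ of degree $k$ has $k$th divided difference $1$, so $\max_A|S|\ge(\delta/2\rme)^k$ by \eqref{eq:nodes}. Applying this bound and \eqref{eq:remez} to closed subsets of the exceptional sets, divided by $c$ in the case of $T_cg$, proves (ii) with a larger $C_\delta$.

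(iii) Let $f=T_cg$, so that $\sgc(f)\le k$. By (ii), $|Q_ff|\ge C^{-k-1}\|f\|_\infty$ on a subset of $I$ of Lebesgue measure $1/(2B)$. Regularity gives $\int|Q_ff|\rmd\varrho\ge C^{-k-1}\|f\|_\infty$. Now apply \eqref{eq:remez} to $f$ with $A=I/\tilde c$.
\end{proof}

\subsection{Functions which keep their sign changes}
Consider a convergent sequence of regular systems, with limit interval $I_\infty$. In each of them take $c\in\{a,b\}$ and $g\in\mathcal O$; the index of the sequence is omitted. Assume that
\begin{equation}\label{eq:keep}
k=\sgc(g)\to\infty\qquad\text{and}\qquad j=\sgc(T_c^2g)=k-o(k)\,.
\end{equation}
Let $f=T_cg$. Choose $j$ sign changes $y_i$ of $g$ and $j$ sign changes $x_i$ of $f$, and let $z_i$ be those of $T_cf$. Put
\[
P=\prod_{i=1}^j(x-x_i)\,,\quad Q=\prod_{i=1}^j(x+cy_i)\,,\quad R=\prod_{i=1}^j(x+z_i/c)\,,\quad\varphi=\frac1{2j}\log\frac{P^2}{QR}\,.
\]
Since $\hat g(x_i/c)=0$ and $\hat f(z_i/c)=0$, Lemma~\ref{lem:sign}(i) gives
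\begin{equation}\label{eq:PQR}
f=\frac PQf_1\ \text{ on }(0,\infty)\,,\qquad\int\frac{pf}R\,\rmd\varrho=0\ \text{ if }\deg p<j\,,
\end{equation}
where $f_1=T_cg_1$ and $\sgc(g_1)=k-j$.

Pass to a subsequence along which the empirical distributions of the roots of $P$ and of $QR$ converge weakly, to $\zeta$ on $I_\infty$ and to $\xi$ on $-I_0$. Define
\[
\varphi_\infty(x)=\int\log|x-t|\,(\zeta-\xi)(\rmd t)\,.
\]
This function is upper semicontinuous on $(0,\infty)$. Truncating the logarithm from below shows that, for every compact set $A\subset(0,\infty)$,
\begin{equation}\label{eq:usc}
\limsup\,\max_A\varphi\le\max_A\varphi_\infty\,.
\end{equation}
Moreover, $\varphi\to\varphi_\infty$ locally uniformly on $(0,\infty)\setminus I_\infty$. The convergence also holds in $\mathrm L^1(I_\infty,\rmd x)$, because $t\mapsto\log|\cdot-t|$ is continuous with values in that space.

\begin{lemma}\label{lem:equil}
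The support of $\zeta$ is $I_\infty$, and $\varphi_\infty(x)>\max_{I_\infty}\varphi_\infty$ for all $x\in(0,\infty)\setminus I_\infty$.
\end{lemma}

\begin{proof}
Let $\bar\varphi$ be the essential supremum of $\varphi_\infty$ on $I_\infty$ for Lebesgue measure. The mean of $\log|\cdot-t|$ over any interval with endpoint $x$ is at least $\log|x-t|-2$. By Fatou's lemma, $\varphi_\infty(x)$ is at most the lower limit of its means over shrinking one-sided neighborhoods of $x$. Hence $\bar\varphi=\max_{I_\infty}\varphi_\infty$.

We claim that $\varphi_\infty\ge\bar\varphi$ on the support of $\zeta$. Otherwise there are $\epsilon>0$ and an open interval $O$, with compact closure in $(0,\infty)$, such that $\zeta(O)>0$ and $\varphi_\infty\le\bar\varphi-3\epsilon$ on $\overline O$. The polynomial $S=Q_f/P$ has degree at most $k-j=o(j)$, whereas $O$ contains a positive proportion of the roots of $P$. So $P$ eventually has a monic factor $W$, with roots in $O$, whose degree is the even number among $\deg S+1$ and $\deg S+2$. Taking $p=Q_f/W$ in \eqref{eq:PQR} gives
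\[
\int G\,\rmd\varrho=0\,,\qquad G=\frac{Q_ff}{WR}=\frac{P^2}{WQR}\,Sf_1\,.
\]
The function $G$ has constant sign on $I\setminus O$.

The roots of $P^2/W$ also have limit distribution $\zeta$, so \eqref{eq:usc} holds with $|P^2/W|$ in place of $P^2$. Therefore
\[
\int_O|G|\,\rmd\varrho\le\rme^{2j(\bar\varphi-3\epsilon)+o(j)}\|f_1\|_\infty\,.
\]
On the other hand, the set $\{x\in I_\infty:\varphi_\infty(x)>\bar\varphi-\epsilon\}$ is disjoint from $O$ and has Lebesgue measure $4\delta>0$. By convergence in measure, $\varphi>\bar\varphi-2\epsilon$ eventually holds on a part of it that lies in $I$ and has measure $3\delta$. Remove from this part the two exceptional sets given by Lemma~\ref{lem:sign}(ii) for $f_1$ and $S$. As $|W|\le\rme^{o(j)}$ on $I$, we get
\[
\int_{I\setminus O}|G|\,\rmd\varrho\ge\chi(\delta)\,\rme^{2j(\bar\varphi-2\epsilon)-o(j)}\|f_1\|_\infty\,.
\]
This contradicts $\int G\rmd\varrho=0$ and proves the claim.

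The claim implies that $\zeta$ has finite logarithmic energy. The principle of domination \cite[Theorem~II.3.2]{SaT} states that if $\zeta$ and $\xi$ are compactly supported probability measures and $\zeta$ has finite energy, then a constant lower bound on $\int\log|x-t|(\zeta-\xi)(\rmd t)$ which holds $\zeta$-almost everywhere holds on all of $\mathbb C$. Thus $\varphi_\infty\ge\bar\varphi$ on $\mathbb C$.

The function $\varphi_\infty$ is harmonic on the complement of the two supports, which is connected. It is not constant there, because the supports have zero area and $\zeta\ne\xi$. By the minimum principle, $\varphi_\infty>\bar\varphi$ on this complement, which therefore contains no point of $I_\infty$.
\end{proof}

\begin{lemma}\label{lem:descent}
There are $k_0\geq1$ and $\eta>0$, depending only on $(B,\chi)$, such that every $g\in\mathcal O$ with $\sgc(g)>k_0$ satisfies
\[
\min\big\{\sgc(T_a^2g),\,\sgc(T_b^2g)\big\}\le(1-\eta)\,\sgc(g)\,.
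\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence that satisfies \eqref{eq:keep} for both values of $c$. Apply the construction above with $c=a$. Since $\sgc(T_bg)=k-o(k)$, the function $\hat g$ has $k-o(k)$ zeros in $I/b$. It has at most $k$ positive zeros in total, and these include the points $x_i/a$. So all but $o(k)$ of the $x_i$ lie in $(a/b)I$, and $\zeta$ is supported in $(a/b)I_\infty$, with $a/b$ taken in the limit system. As $a/b\ge1+1/B$, this interval does not contain the left endpoint of $I_\infty$. This contradicts Lemma~\ref{lem:equil}.
\end{proof}

\begin{lemma}\label{lem:unique}
Let $h$ be continuous and positive on $I$, and let $g\in\mathrm L^2(\varrho)$. If $\ip{h}{ug}=0$ for every word $u$, then $g=0$.
\end{lemma}

\begin{proof}
These functions $g$ form a closed subspace $\mathcal N$ that is invariant under $T_a$ and $T_b$. Suppose that $\mathcal N\ne\{0\}$.

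If $\mathcal N$ had finite dimension, injectivity would give $T_a\mathcal N=T_b\mathcal N=\mathcal N$. There would then be $g_1,g_2\in\mathcal O$ with $T_ag_1=T_bg_2$. The images of $g_1\varrho$ under $y\mapsto ay$ and of $g_2\varrho$ under $y\mapsto by$ would have the same Cauchy transform, although their supports $aI$ and $bI$ differ. So $\mathcal N$ has infinite dimension.

Choose $c\in\{a,b\}$ with $|\log c|$ maximal, let $\tilde c$ be the other value and put $\beta=c/\tilde c$. Then $c$ and $\beta$ are both larger than $1$ or both smaller than $1$.

For $g\ne0$ we have $T_cg\in\mathcal O$, so Lemma~\ref{lem:sign} gives $\liminf_i\|T_c^ig\|^{1/i}>0$. Hence $T_c$ is not quasinilpotent on any nonzero closed invariant subspace. By the Riesz decomposition, its compact restriction to $\mathcal N$ has infinitely many nonzero eigenvalues. They tend to $0$, and they are positive by Proposition~\ref{prop:res}. A real eigenfunction $g$ with eigenvalue $\lambda$ satisfies $\lambda\ge C^{-\sgc(g)-1}$ by Lemma~\ref{lem:sign}(iii). We thus obtain a sequence of eigenfunctions $g\in\mathcal N$ that satisfies \eqref{eq:keep} with $j=k$ and $x_i=y_i=z_i$.

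For this sequence, $g_1$ in \eqref{eq:PQR} has constant sign. So $f_1$ does not vanish on $(0,\infty)$, and $\max|f_1|\le C\min|f_1|$ on $\beta I$. Furthermore,
\[
|f|=\rme^{k\varphi}\Big(\frac RQ\Big)^{1/2}|f_1|\,,\qquad\frac RQ=\prod_{i=1}^k\frac{x+x_i/c}{x+cx_i}\,.
\]
If $c>1$, then $R/Q$ is increasing and $\beta I\setminus I$ lies to the right of $I$. If $c<1$, then $R/Q$ is decreasing and $\beta I\setminus I$ lies to the left of $I$. In both cases $R/Q$ is larger on $\beta I\setminus I$ than on $I$, and $f$ has constant sign on $\beta I\setminus I$.

Fix a compact interval $A\subset\beta I\setminus I$ of positive length. By Lemma~\ref{lem:equil} and \eqref{eq:usc}, $|f|=o(\min_A|f|)$ uniformly on $\beta I\cap I$. Since $T_{\tilde c}g(x)=f(\beta x)$ and $\varrho(A/\beta)>0$, we eventually have
\[
\ip{h}{T_{\tilde c}g}=\int h(x)f(\beta x)\varrho(\rmd x)\ne0\,.
\]
This contradicts $g\in\mathcal N$.
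\end{proof}

\subsection{Proof of Proposition~\ref{prop:obs}}
\paragraph{Functions with $k$ sign changes.}
We first find $C_0>1$ such that
\begin{equation}\label{eq:linear}
\|Tg\|_\infty\le C_0^{\sgc(g)+1}\,[Tg]_h\qquad(g\in\mathcal O)\,.
\end{equation}
Let $k=\sgc(g)$, $g_0=g$ and $g_1=Tg$. For odd $i$, choose $c$ minimizing $\sgc(T_c^2g_i)$, and set $g_{i+1}=T_cg_i$ and $g_{i+2}=T_c^2g_i$. Let $N\ge2$ be the first index with $\sgc(g_{N-2})\le k_0$. By Lemma~\ref{lem:descent}, the nonincreasing sequence $\sgc(g_i)$ decays geometrically until that index. Hence
\[
\sum_{i=0}^{N-2}(\sgc(g_i)+1)\le C(k+1)\,.
\]
In particular $N\le C(k+1)$. Lemma~\ref{lem:sign}(iii) gives $\|g_N\|_\infty\ge C^{-k-1}\|g_1\|_\infty$. It also shows that the Lipschitz constant of $g_N$, which is at most $C\|g_{N-1}\|_\infty$, is at most $C_2\|g_N\|_\infty$, with $C_2$ depending only on $(B,\chi)$.

Now $[f]_h$ is bounded below by a positive constant, uniformly over regular systems, weights $h$ and $C_2$-Lipschitz functions $f$ with $\|f\|_\infty=1$. To see this, take a sequence along which $[f]_h\to0$, and extend $f$ and $h$ by constants on each side of $I$. Along a subsequence the systems converge, and $f$ and $h$ converge uniformly by the Arzel\`a-Ascoli theorem. In the limit, $f\ne0$ and $\ip{h}{uf}=0$ for all $u$, which Lemma~\ref{lem:unique} excludes.

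Therefore $\|g_N\|_\infty\le C[g_N]_h\le CB^N[g_1]_h$, and \eqref{eq:linear} follows.

\paragraph{Proof of (i).}
Expanding $x/(x+ay)$ in powers of $(B-x)/(B+ay)\in[0,1-B^{-2}]$ shows that the singular values of $T$ satisfy $s_i(T)\le C\rho^i$. Horn's inequality $\prod_{i\le k+1}s_i(T^m)\le\prod_{i\le k+1}s_i(T)^m$ \cite{Ho} then gives $s_{k+1}(T^m)\le C^m\rho^{mk/2}$. Since $C_0$ does not depend on $m$, we can fix $m$ such that $\rho^{m/2}\le C_0^{-4}$.

By the Cauchy-Binet formula, the continuous symmetric kernel of $T^{*m}T^m$ has positive minors at increasing points of $I$. For such a kernel, Kellogg's theorem \cite[Chapter~IV]{GK} states that a nonzero combination of the first $k$ eigenfunctions has at most $k-1$ sign changes. Here these eigenfunctions are analytic, because they lie in the range of $T^*$.

Write $g=g_-+g_+$, where $g_-$ is the orthogonal projection of $g$ on their span. Then $\|T^mg_+\|\le CC_0^{-4k}\|g\|$. If $g_-\ne0$, apply \eqref{eq:linear} to $T^{m-1}g_-$ to get
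\[
\|T^mg_-\|\le C_0^k[T^mg_-]_h\le C_0^k\big(B^m[g]_h+B\|T^mg_+\|\big)\,.
\]
Consequently $\|T^mg\|\le C(C_0^k[g]_h+C_0^{-3k}\|g\|)$ for every $k\ge1$. Choose $k$ with $C_0^{k-1}\le\Lambda<C_0^k$.

\paragraph{Proof of (ii).}
The change of variable $x\mapsto1/x$ turns $T_c^*$ into the operator $T_c$ of the image of $\varrho$. After increasing $B$ and changing $\chi$, the new system is regular and $h(1/x)$ is a weight. Inequality (i) remains true when $m$ is increased. So, with a common value of $m$, for all $f\in\mathrm L^2(\varrho)$,
\[
\|T^{*m}f\|\le C\Lambda\sup_uB^{-|u|}|\ip{f}{uh}|+C\Lambda^{-3}\|f\|\,.
\]
The right-hand side is the support function of the convex set
\[
\big\{qh+g_0:\ \|q\|_B\le C\Lambda,\ \|g_0\|\le C\Lambda^{-3}\big\}\,.
\]
If $\|g\|\le1$, then $\ip{f}{T^mg}\le\|T^{*m}f\|$ for all $f$. By the Hahn-Banach theorem, $T^mg$ lies in the closure of this set, which proves (ii).\qed

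\end{document}
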